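# Iteration-complexity of a first-order Lagrangian method with componentwise accuracy for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a smooth convex function, defined on the whole space, over a compact convex set intersected with an affine manifold, assuming that a Lagrange multiplier exists. The best known augmented Lagrangian methods make the Euclidean norms of the primal and dual residuals at most $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations, and this order cannot be lowered. We show that the same order of iterations suffices for a stronger conclusion: in addition, every component of both residuals is at most $\epsilon^{3/2}$ in absolute value. Accuracy $\epsilon$ in the maximum norm is reached in $\mathcal O(\epsilon^{-2/3})$ iterations, which we prove optimal among deterministic methods. The bounds contain no logarithms and do not depend on the dimension. They count evaluations of the objective and its gradient, projections and matrix-vector products. The method also uses centroids of explicit log-concave measures, which are assumed exact and whose arithmetic cost is not counted.

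**Keywords:** first-order, augmented Lagrangian method, convex programming, maximum norm, level method

## 1 Introduction

We study the convex programming problem

$$f^*:=\min\{f(x):\ \mathcal A(x)=0,\ x\in X\},\tag{1}$$

where $f:\Re^n\to\Re$ is convex with $L_f$-Lipschitz gradient, $X$ is a compact convex set accessed through projections, and $\mathcal A(x)=Ax-b\in\Re^m$. A pair $(x,\lambda)$ is judged by its primal residual $\mathcal A(x)$ and by a dual residual $r\in\nabla f(x)+A^*\lambda+\mathcal N_X(x)$.

Lan and Monteiro [8] bounded the number of inner iterations that an inexact augmented Lagrangian (AL) method needs to make both residuals at most $\epsilon$ in the Euclidean norm. They obtained $\mathcal O(\epsilon^{-7/4})$ for the basic method and, in their Theorem 19, $\mathcal O(\epsilon^{-1}(\log\epsilon^{-1})^{3/4}\log\log\epsilon^{-1})$ for a perturbed variant. Near-optimal bounds for other AL schemes were given by Lu and Zhou [13] and by Burns and Liang [3]. Sujanani, Ghadimi and Wolkowicz [20] recently reached $\mathcal O(\epsilon^{-1})$. No better order is possible for the Euclidean criterion (see [18] and Theorem 8 below).

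This paper keeps that order and strengthens the conclusion. A Euclidean bound allows the whole error to fall on one constraint. We show that, within $\mathcal O(K)$ iterations, the bound on each component can be made $\sqrt K$ times smaller than the Euclidean one. With the problem data held fixed, the guarantees compare as follows.

| | Iterations | Euclidean norm of residuals | Largest component |
|---|---|---|---|
| [8] | $\mathcal O(\epsilon^{-1}(\log\epsilon^{-1})^{3/4}\log\log\epsilon^{-1})$ | $\epsilon$ | $\epsilon$ |
| [20] | $\mathcal O(\epsilon^{-1})$ | $\epsilon$ | $\epsilon$ |
| Theorem 6 | $\mathcal O(\epsilon^{-1})$ | $\epsilon$ | $\epsilon^{3/2}$ |

For residuals measured in the $\ell_q$ norm, $2\le q\le\infty$, we obtain the complexity $\mathcal O(\epsilon^{-2q/(3q-2)})$ and a deterministic lower bound of the same order. In the maximum norm, the term due to the constraints drops from $\epsilon^{-1}$ to $\epsilon^{-2/3}$, and the term due to $L_f$ drops from $\epsilon^{-1/2}$ to $\epsilon^{-2/5}$. A new algorithm is necessary for this. We prove that any deterministic method invariant under rotations of the constraints, such as those of [8], needs $\Omega(1/\epsilon)$ projections even in the maximum norm.

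Two features of our setting differ from [8]. First, $f$ is convex and smooth on all of $\Re^n$, as in [3, 20], and may be evaluated outside $X$. Second, the method computes means of explicit log-concave measures and solves some explicit convex programs. These tasks need no further access to $f$, $X$ or $\mathcal A$. We treat them as exact and free, as is customary for the center-of-gravity method (see, e.g., [4]). The absolute constants are very large, and we make no claim of practical efficiency.

The closest results on rates beyond the Euclidean ones concern function values or duality gaps over known domains. Karmarkar, O'Carroll and Sidford [6] solve ball–simplex matrix games with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products. This covers maximum-norm feasibility when $f=0$ and $X$ is a ball, and requires only a bound on the row norms of $A$. Bullins et al. [2] and Loginov et al. [11] study problems where the domain and the regularity of the objective are measured in different norms. Xu [23] and Fomin and Gasnikov [4] combine acceleration with cutting planes in the multipliers, with bounds that grow with $m$.

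We also borrow several techniques:

- levels and their acceleration [10, 7];
- predictions at the mean of a log-concave posterior [5];
- certificates extracted from cutting planes [15];
- the conversion of small gaps into small gradients by repeated regularization [1, 9].

The main new ingredient is subroutine Level. It combines acceleration with non-Euclidean search regions for both $x$ and $\lambda$, while using only Euclidean projections onto $X$.

Section 2 recalls a property of Nesterov's method. Section 3 describes the algorithms and states the main results. Section 4 collects tools on log-concave measures, Section 5 proves the main results, and Section 6 contains final remarks.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $t_+:=\max\{t,0\}$. The projection onto $X$ is $\Pi_X$, and $\mathcal N_X(x)$ is the normal cone at $x$. The linearization of $\phi$ at $x$ is $l_\phi(u;x):=\phi(x)+\langle\nabla\phi(x),u-x\rangle$. If $\phi$ is convex on $\Re^n$ with $L$-Lipschitz gradient, then [16, Theorem 2.1.5]

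$$\frac1{2L}\|\nabla\phi(u)-\nabla\phi(x)\|^2\le\phi(u)-l_\phi(u;x)\le\frac L2\|u-x\|^2.\tag{2}$$

An *inner iteration* is a step that uses at most two evaluations of $(f,\nabla f)$, two projections onto $X$, and five products with $A$ or $A^*$. From Section 2 on, $\mathcal O(\cdot)$ hides only absolute constants unless the data are said to be fixed.

## 2 Nesterov's Optimal Method

We need the following primal-dual form of the convergence result for Nesterov's method. It is Theorem 2 of [17] with the prox-function $\|\cdot-x_0\|^2/2$.

**Theorem 1** *Let $F$ be convex with $M$-Lipschitz gradient on a compact convex set $X$ of diameter at most $D_X$. Then $K$ iterations of Nesterov's method, started at $x_0\in X$, produce $x_0,\dots,x_{K-1},\hat x\in X$ such that*

$$F(\hat x)\le\min_{x\in X}\sum_{i=0}^{K-1}w_i\,l_F(x;x_i)+\frac{2MD_X^2}{K^2},\qquad w_i:=\frac{2(i+1)}{K(K+1)}.$$

## 3 The algorithms and main results

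### 3.1 Termination criterion

Let $\mathcal L(x,\lambda):=f(x)+\langle\lambda,\mathcal A(x)\rangle$ and $d(\lambda):=\min_{x\in X}\mathcal L(x,\lambda)$. In addition to the conditions stated after (1), we assume throughout:

**A.1** Problem (1) is feasible, and $\Lambda^*:=\{\lambda:d(\lambda)=f^*\}$ is nonempty.

**A.2** The numbers $L_f$ and $\|A\|>0$, and an upper bound $D_X>0$ on the diameter of $X$, are known.

We fix $\lambda_0\in\Re^m$ and set $D_\Lambda:=\operatorname{dist}(\lambda_0,\Lambda^*)$. This number need not be known.

A norm $|\cdot|$ is called *admissible* if it is the maximum norm, or if $\mathbb E|\zeta|\le1$ for a standard Gaussian vector $\zeta$. Every norm has an admissible multiple. We fix one admissible norm on $\Re^n$ and one on $\Re^m$, and denote both by $|\cdot|$.

**Definition 1** *A pair $(\tilde x,\tilde\lambda)\in X\times\Re^m$ is an $(\epsilon_p,\epsilon_d,k)$-primal-dual solution of (1) if, for some $\tilde r\in\nabla f(\tilde x)+A^*\tilde\lambda+\mathcal N_X(\tilde x)$,*

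$$\|\mathcal A(\tilde x)\|\le\epsilon_p,\qquad\|\tilde r\|\le\epsilon_d,\qquad|\mathcal A(\tilde x)|\le\frac{\epsilon_p}{\sqrt k},\qquad|\tilde r|\le\frac{\epsilon_d}{\sqrt k}.\tag{3}$$

The first two inequalities are the criterion of [8]. For $K\ge1$, define

$$|v|_K:=\max\{\sqrt K\|v\|,\ K|v|\}.$$

Then (3) says that $|\mathcal A(\tilde x)|_k\le\sqrt k\,\epsilon_p$ and $|\tilde r|_k\le\sqrt k\,\epsilon_d$.

Conditioning on $\langle\zeta,v\rangle$ and using Jensen's inequality gives $|v|\le\sqrt{\pi/2}\,\|v\|\,\mathbb E|\zeta|$. Thus admissible norms of either kind satisfy $|v|\le2\|v\|$, and

$$|v|_K\le2K\|v\|,\qquad|v|_K\le\frac K{K'}|v|_{K'}\quad(1\le K'\le K).\tag{4}$$

When $K$ is clear from the context, $\psi$ denotes the norm dual to $|\cdot|_K$, on either space. It satisfies

$$\psi(v)\le\|v\|/\sqrt K,\qquad\partial\psi(v)=\{s:\ |s|_K\le1,\ \langle s,v\rangle=\psi(v)\}.\tag{5}$$

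In particular, $\psi$ is 1-Lipschitz.

### 3.2 The augmented Lagrangian step

Our method begins with one inexact AL iteration, using an averaged multiplier update.

**Proposition 2** *Let $\rho>0$, and apply Theorem 1 to $F:=\mathcal L(\cdot,\lambda_0)+\frac\rho2\|\mathcal A(\cdot)\|^2$. Set*

$$\hat\lambda:=\lambda_0+\rho\sum_iw_i\mathcal A(x_i),\qquad\eta:=\frac{2(L_f+\rho\|A\|^2)D_X^2}{K^2}.$$

*Then $\mathcal L(\hat x,\hat\lambda)-d(\hat\lambda)\le\eta$ and $f^*-d(\hat\lambda)\le\eta+D_\Lambda^2/(2\rho)$.*

*Proof.* By convexity of $f$,
$$l_F(x;x_i)\le\mathcal L(x,\lambda_0+\rho\mathcal A(x_i))-\frac\rho2\|\mathcal A(x_i)\|^2.$$
Averaging and using Theorem 1, we get $F(\hat x)+\|\hat\lambda-\lambda_0\|^2/(2\rho)\le d(\hat\lambda)+\eta$. Moreover, $\mathcal L(\hat x,\lambda)\le F(\hat x)+\|\lambda-\lambda_0\|^2/(2\rho)$ for every $\lambda$. Taking $\lambda=\hat\lambda$ gives the first claim. For the second, take the point $\lambda$ of $\Lambda^*$ closest to $\lambda_0$ and use $f^*\le\mathcal L(\hat x,\lambda)$. ∎

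### 3.3 The subroutines

Set $R:=2^{16}$. The subroutines work on rescaled problems. We call $(K,Z,\phi,\mathcal B)$ *normalized data* if:

- $K\ge1$, and $Z\subset\Re^n$ is compact, convex and contains $0$;
- $\phi:\Re^n\to\Re$ is convex with $K$-Lipschitz gradient, and $\phi(0)\le R$;
- $\mathcal B(x)=Bx+\mathcal B(0)$, where $\|B\|\le1$ and $|\mathcal B(0)|_K\le R$.

On each of $\Re^n$ and $\Re^m$ we use a log-concave probability measure $\nu$. If $|\cdot|$ is the maximum norm, its density is $\prod_i\frac14\cosh^{-2}(v_i/2)$. Otherwise its density is proportional to $\exp(-\frac12\operatorname{dist}(v,RKU)^2)$, where $U$ is the unit ball of the norm dual to $|\cdot|$.

Let $\xi\sim N(0,4\,\mathrm{Id})$ in $\Re^n$ and $y\sim\nu$ in $\Re^m$ be independent. For a concave function $G$ on $\Re^n\times\Re^m$ and $p,T\in\Re^n$, define

$$\Gamma_G(p,T):=\log\mathbb E\exp\big(G(p+\xi,y)-\langle\xi,T\rangle\big).\tag{6}$$

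When this is finite, $\pi_G(p,T)$ denotes the probability law obtained by reweighting the law of $(\xi,y)$ by the exponential in (6). Finally, let

$$V(x):=\phi(x)+\psi(x)+R\,(|\mathcal B(x)|_K-1)_+.$$

The first subroutine either makes $V$ small or returns a list of lower bounds.

**Level**$(K,Z,\phi,\mathcal B)$:

0) Set $x=0$, $W=K$, $G\equiv0$, $Q\equiv0$, and let $\mathcal C$ be an empty list.

1) If $V(x)\le9$, return $x$. If $\mathcal C$ has more than $8R^2K$ entries, return $\mathcal C$.

2) Set $g=\nabla\phi(x)$ and $\pi=\pi_G(g,Wx)$, and let $(\bar\xi,y_1)$ be the mean of $\pi$. If $\|\bar\xi\|>1$, replace $x$ by $x+\bar\xi/(4W)$ and go to step 1.

3) Let $z$ be the centroid of the measure $e^{-Q}\nu$ on $\Re^n$. Set
$$\bar x=x+\frac{2(z-x)}{W+2},\qquad\bar g=\nabla\phi(\bar x),\qquad l=l_\phi(\cdot;\bar x).$$
For $i=1$ and then $i=2$, choose $s_i\in\partial\psi(y_i)$ and compute
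$$u_i=\Pi_Z\Big(z-\frac{\bar g+B^*y_i}{12}\Big),\quad t_i=\|u_i-z\|,\quad v_i=\mathcal B(u_i)-s_i,\quad\beta_i=l(u_i)+\langle y_i,v_i\rangle.$$
Here $y_2:=\mathbb E_\pi[Y_+y]/\mathbb E_\pi[Y_+]$ with $Y:=\langle v_1,y-y_1\rangle$. If $v_1=0$, take $y_2=y_1$.

4) If $\beta_i+\psi(z)+6t_i^2+2t_i+1>0$ for some $i$, pick one such $i$ and append to $\mathcal C$ the pair $(c,y_i)$, where
$$c(\cdot):=\beta_i+12\langle z-u_i,\cdot-u_i\rangle.$$
Choose $s\in\partial\psi(z)$, and let $w$ be the unit vector along $\nabla c+s$ (any unit vector if this is zero). Add $(1+\langle w,\cdot-z\rangle)_+$ to $Q$ and go to step 1.

5) Otherwise set $\kappa=\mathbb E_\pi|Y|$, $\theta=1/\max\{1,1000\kappa\}$, and
$$h_i(p,y):=\langle p,u_i\rangle+\langle y,v_i\rangle+\psi(u_i)+t_i^2,\qquad G^+:=G+\theta\min\{h_1,h_2\}.$$
Let $\bar\xi^+$ be the mean of $\xi$ under $\pi_{G^+}(g,Wx+\theta z)$. Replace $(x,W,G)$ by
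$$\Big(\frac{Wx+\theta z+\bar\xi^+/4}{W+\theta},\ W+\theta,\ G^+\Big)$$
and go to step 1.

**end**

**Proposition 3** *On normalized data, Level is well defined and stops after $\mathcal O(K)$ inner iterations. A returned point $x$ lies in $Z$ and satisfies $V(x)\le9$. A returned list satisfies*

$$c(u)\le\phi(u)+\langle y,\mathcal B(u)\rangle-\psi(y)\qquad\forall u\in Z,\ (c,y)\in\mathcal C,\tag{7}$$

$$\max_{(c,y)\in\mathcal C}c(u)+\psi(u)\ge-515\qquad\forall u\in\Re^n\text{ with }\psi(u)\le R.\tag{8}$$

The second subroutine reduces an optimality gap at the price of small perturbations. Its affine map is linear, $\mathcal B=B$.

**Reduce**$(K,Z,\phi,B)$:

0) Set $(x,y,r)=(0,0,0)$, $\underline\ell=-R$ and $\bar\ell=0$.

1) If $\bar\ell-\underline\ell\le2000$, return $(x,y,r)$. Otherwise set $\ell=(\underline\ell+\bar\ell)/2$ and call Level$(K,Z,\phi-\ell,B)$.

2) If it returns a point $u$, set $x=u/\max\{1,|Bu|_K\}$ and $\bar\ell=\ell+9$. Go to step 1.

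3) If it returns a list, append the pair formed by the constant function $-R-\ell$ and the vector $0$. Find a convex combination $(c,y)$ of the pairs such that $c+\psi\ge-515$ on $\Re^n$. Set $r=\nabla c$ and $\underline\ell=\ell-515$. Go to step 1.

**end**

**Proposition 4** *Let $(K,Z,\phi,B)$ be normalized data with $\phi(0)=0$ and $\phi\ge-R$ on $Z$. In $\mathcal O(K)$ inner iterations, Reduce returns $(x,y,r)$ such that $x\in Z$, $|Bx|_K\le1$, $|r|_K\le1$, and $x$ minimizes $\phi+\langle y,B\,\cdot\rangle-\langle r,\cdot\rangle$ over $Z$ to within $2000$.*

### 3.4 The componentwise AL method

Given positive tolerances $(\epsilon_p,\epsilon_d)$, define

$$\mathcal S_1:=\|A\|\sqrt{\frac{D_XD_\Lambda}{\epsilon_p\epsilon_d}},\qquad\mathcal S_2:=\sqrt{\frac{L_fD_X}{\epsilon_d}},\qquad\mathcal S_3:=\frac{\|A\|D_X}{\epsilon_p}.$$

**The C-AL method:**

**Input:** A point $x_0\in X$, the multiplier $\lambda_0$, tolerances $(\epsilon_p,\epsilon_d)$, and $K=2^J$ with $J$ an integer and

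$$K\ge\max\{2^{11},\ 2\mathcal S_2,\ 16\mathcal S_3,\ 1/\mathcal S_3\}.\tag{9}$$

0) Set $I=\lfloor\log_4(K/\mathcal S_3)\rfloor-1$. For $-J\le j\le J$, set
$$K_j=2^{-|j|}K,\qquad\Delta_j=32^{-j}\,\frac{\epsilon_dD_X}3,\qquad\alpha_j=\begin{cases}D_X/\sqrt{K_j},&j<0,\\8^{-j}D_X/\sqrt K,&j\ge0.\end{cases}$$
Once $(x^j,\lambda^j,r^j)$ is available, write $Z_j:=(X-x^j)/\alpha_j$ and $F_j:=\mathcal L(\cdot,\lambda^j)-\langle r^j,\cdot\rangle$.

1) Compute $(\hat x,\hat\lambda)$ as in Proposition 2, with $\rho=K^2\Delta_{-I}/(8\|A\|^2D_X^2)$. Set $(x^{-J},\lambda^{-J},r^{-J})=(\hat x,\hat\lambda,0)$.

2) For $j=-J,\dots,-I$, call Level$(K_j,Z_j,\phi,\mathcal B)$ with
$$\phi(u)=\frac{F_j(x^j+\alpha_ju)-F_j(\hat x)}{\Delta_j}-518,\qquad\mathcal B(u)=\frac{\mathcal A(x^j+\alpha_ju)}{\alpha_j\|A\|}.$$
If it returns a list, stop and report **failure**. If it returns a point $u$, set $(x^{j+1},\lambda^{j+1},r^{j+1})=(x^j+\alpha_ju,\hat\lambda,0)$.

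3) For $j=-I+1,\dots,J-1$, let $(u,y,r)$ be the output of Reduce$(K_j,Z_j,\phi,A/\|A\|)$ with $\phi(\cdot)=[F_j(x^j+\alpha_j\,\cdot)-F_j(x^j)]/\Delta_j$. Set
$$x^{j+1}=x^j+\alpha_ju,\qquad\lambda^{j+1}=\lambda^j+\frac{\Delta_j\,y}{\alpha_j\|A\|},\qquad r^{j+1}=\begin{cases}0,&j<0,\\r^j+\Delta_jr/\alpha_j,&j\ge0.\end{cases}$$

4) Set $M=K^2\Delta_0/D_X^2$. Output $\tilde x=\Pi_X(x^J-\nabla F_J(x^J)/M)$ and $\tilde\lambda=\lambda^J$, and report **success**.

**end**

Step 2 makes the primal residual small in both norms. Step 3 then reduces the Lagrangian gap, while changing the residuals by amounts that are summable in both norms.

**Theorem 5** *The C-AL method performs $\mathcal O(K)$ inner iterations. If it reports success, its output is an $(\epsilon_p,\epsilon_d,K)$-primal-dual solution of (1). It reports success whenever $K\ge12\mathcal S_1$.*

The number $\mathcal S_1$ involves the unknown $D_\Lambda$. As in [8], we handle this by doubling.

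**The C-AL guess-and-check procedure:**

**Input:** $x_0\in X$, $\lambda_0$, tolerances $(\epsilon_p,\epsilon_d)$, $k\ge1$ and $\gamma\in[0,1/2]$.

0) Let $K$ be the least power of two such that $K\ge k$ and (9) holds for the tolerances $(K^\gamma\epsilon_p,K^\gamma\epsilon_d)$.

1) Run the C-AL method with $K$ and the tolerances $(K^\gamma\epsilon_p,K^\gamma\epsilon_d)$.

2) On success, **stop**. On failure, double $K$ and go to step 1.

**end**

The next two theorems are our main results. They assume $\epsilon_p\le\|A\|D_X$. For larger $\epsilon_p$, every $x\in X$ already satisfies $\|\mathcal A(x)\|\le\epsilon_p$.

**Theorem 6** *Assume A.1 and A.2, and let $0<\epsilon_p\le\|A\|D_X$, $\epsilon_d>0$ and $k\ge1$. With $\gamma=0$, the guess-and-check procedure finds an $(\epsilon_p,\epsilon_d,k)$-primal-dual solution of (1) in*

$$\mathcal O(\mathcal S_1+\mathcal S_2+\mathcal S_3+k)\tag{10}$$

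*inner iterations.*

Thus any $k\le\mathcal S_1+\mathcal S_2+\mathcal S_3$ leaves the order of the bound unchanged. The last row of the table in Section 1 is the case of the maximum norm with $\epsilon_p=\epsilon_d=\epsilon$ and $k=\lceil1/\epsilon\rceil$. Unlike Theorem 19 of [8], bound (10) has no logarithms and involves the multipliers of (1) itself rather than those of a perturbed problem.

**Theorem 7** *Assume A.1 and A.2, and let $0<\epsilon_p\le\|A\|D_X$, $\epsilon_d>0$ and $q\in[2,\infty]$. Run the guess-and-check procedure with $|\cdot|=\|\cdot\|_\infty$, $k=1$ and $\gamma=\frac12-\frac1q$. It finds $(\tilde x,\tilde\lambda)$ satisfying*

$$\tilde x\in X,\qquad\|\mathcal A(\tilde x)\|_q\le\epsilon_p,\qquad\|\tilde r\|_q\le\epsilon_d\ \text{ for some }\tilde r\in\nabla f(\tilde x)+A^*\tilde\lambda+\mathcal N_X(\tilde x),\tag{11}$$

*and the number of inner iterations is*

$$\mathcal O\bigg((\mathcal S_1+\mathcal S_3)^{\frac1{1+\gamma}}+\Big(\frac{L_fD_X}{\epsilon_d}\Big)^{\frac1{2+\gamma}}\bigg).\tag{12}$$

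*For $q=\infty$, the two exponents are $2/3$ and $2/5$.*

### 3.5 Lower bounds

Consider deterministic methods that know $f$, $\mathcal A$ and $D_X$ completely, but learn about $X$ only through projections. Obtaining a starting point in $X$ counts as one projection.

**Theorem 8** *Fix positive values of $L_f$, $\|A\|$, $D_X$, $\epsilon_p$ and $\epsilon_d$. Let $q\in[2,\infty]$ and $\gamma=\frac12-\frac1q$. Suppose such a method achieves (11) with fewer than $N$ projections on every instance, of any dimension, that has these parameters and $0\in\Lambda^*$. Then:*

*a) $N^{1+\gamma}\ge\|A\|D_X/(6\epsilon_p)$ and $N^{2+\gamma}\ge L_fD_X/(64\epsilon_d)$;*

*b) if the output $\tilde x$ is unchanged when $\mathcal A$ is replaced by $O\mathcal A$, for every orthogonal matrix $O$, then $N\ge\|A\|D_X/(4\epsilon_p)$.*

When $\epsilon_pD_\Lambda\le\epsilon_dD_X$ we have $\mathcal S_1\le\mathcal S_3$. On this class of instances, (12) is therefore optimal up to an absolute constant for every $q\in[2,\infty]$.

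## 4 Basic Tools

### 4.1 Log-concave measures

We use four known facts.

**F.1** (Prékopa [19]) Integrating a log-concave function over some of its variables gives a log-concave function.

**F.2** (Grünbaum's inequality; see [12, Lemma 5.12]) Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.

**F.3** (Gibbs' variational inequality) For probability measures $\mu,\nu$ and $\mu$-integrable $h$, we have $\log\int e^h\,d\nu\ge\int h\,d\mu-\mathrm{KL}(\mu\|\nu)$.

**F.4** (McMullen [14]; see also [21]) If $C\subset\Re^N$ is compact and convex and $\zeta$ is standard Gaussian, then
$$\int e^{-\operatorname{dist}(v,C)^2/2}\,dv\le(2\pi)^{N/2}\exp\Big(\mathbb E\max_{v\in C}\langle\zeta,v\rangle\Big).$$

The next lemma is the only place where the specific form of $\nu$ matters.

**Lemma 9** *There is a random vector $\zeta$, with mean zero and covariance at most $4\,\mathrm{Id}$, such that*

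$$\log\int e^h\,d\nu\ge\mathbb E\,h(v+\zeta)-R^2K$$

*for every Lipschitz function $h$ and every $v$ with $\psi(v)\le R$.*

*Proof.* By F.3, it suffices to show that the divergence $\mathrm{KL}(v)$ of the law of $v+\zeta$ from $\nu$ is at most $R^2K$. The set $\{\psi\le R\}$ is the convex hull of $RKU$ and the Euclidean ball of radius $R\sqrt K$.

For the maximum norm, $U$ is the $\ell_1$ ball. Take $\zeta\sim\nu$. Its coordinates are independent logistic variables with variance $\pi^2/3<4$. With $a(t):=2\log\cosh(t/2)$,
$$\mathrm{KL}(v)=\sum_i\mathbb E[a(\zeta_i+v_i)-a(\zeta_i)],$$
which is convex in $v$. Since $|a'|\le1$, $a''\le1/2$ and $\mathbb Ea'(\zeta_i)=0$, we have $\mathrm{KL}(v)\le\min\{\|v\|_1,\|v\|^2/4\}$. So $\mathrm{KL}\le R^2K$ on both balls, and hence on their convex hull.

In the other case, take $\zeta$ standard Gaussian and set $C=RKU$. In dimension $N$ we have $\mathbb E\operatorname{dist}(v+\zeta,C)^2\le\operatorname{dist}(v,C)^2+N$. Fact F.4 then gives
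$$\mathrm{KL}(v)\le\tfrac12\operatorname{dist}(v,C)^2+RK\,\mathbb E|\zeta|\le\tfrac12R^2K+RK\le R^2K.\qquad∎$$

The following lemma explains the choice of $y_2$ and $\theta$ in Level.

**Lemma 10** *Let $y$ have a log-concave density with mean $y_1$, and let $v_1\ne0$. Set $Y=\langle v_1,y-y_1\rangle$, $\kappa=\mathbb E|Y|$ and $y_2=\mathbb E[Y_+y]/\mathbb E[Y_+]$. Then, for every $v_2$ and $0\le\theta\le1/(1000\kappa)$,*

$$\frac12\log\mathbb E\exp\Big(2\theta\min_{i=1,2}\langle v_i,y-y_i\rangle\Big)\le-\frac{\theta\kappa}{11}.\tag{13}$$

*Proof.* The function $P(t):=\Pr(Y\ge t)$ is log-concave by F.1, and $P(0)\ge1/e$ by F.2. As $\mathbb EY_+=\kappa/2$, Markov's inequality gives $P(4\kappa)\le1/8\le P(0)/e$. Hence $P(t)\le e^{-t/(4\kappa)}$ for $t\ge4\kappa$. The same holds for $-Y$, so $\Pr(|Y|\ge t)\le e^{1-t/(4\kappa)}$ for all $t\ge0$.

Put $\tau=8\theta\kappa\le0.008$. Since $\mathbb EY=0$,
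$$\mathbb Ee^{2\theta Y}\le1+\mathbb E\big[e^{2\theta|Y|}-1-2\theta|Y|\big]\le1+\int_0^\infty2\theta(e^{2\theta t}-1)e^{1-t/(4\kappa)}dt=1+\frac{e\tau^2}{1-\tau}.$$

Let $\mu\le Y$ denote the minimum in (13). On the set $\{\langle v_2,y-y_2\rangle\le0\}$ we have $e^{2\theta Y}-e^{2\theta\mu}\ge2\theta Y_+$. The law of $y$ reweighted by $Y_+$ is log-concave with mean $y_2$. By F.2, this set therefore carries at least a fraction $1/e$ of $\mathbb EY_+$. Consequently
$$\mathbb Ee^{2\theta\mu}\le1+\frac{e\tau^2}{1-\tau}-\frac\tau{8e}\le1-0.024\,\tau,$$
which implies (13). ∎

If $v_1=0$, then $\kappa=0$ and (13) holds trivially.

### 4.2 Properties of the function $\Gamma_G$

Define
$$H_G(S):=\sup_p\{\Gamma_G(p,S)-\langle p,S\rangle\}.$$

**Lemma 11** *Let $G$ be concave and Lipschitz, and suppose $\Gamma_G$ is finite at one point. Then it is finite everywhere. Fix $(p,T)$, and let $\pi=\pi_G(p,T)$, $\bar\xi=\mathbb E_\pi\xi$ and $\delta=\bar\xi/4$. Then:*

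*a) $T+\delta=\mathbb E_\pi\nabla_pG(p+\xi,y)$;*

*b) $\log\mathbb E_\pi e^{\langle w,\xi\rangle}\le\langle w,\bar\xi\rangle+2\|w\|^2$ for all $w$;*

*c) $H_G(T+\delta)\le\Gamma_G(p,T)-\langle p,T+\delta\rangle-2\|\delta\|^2$.*

*Proof.* Since $G$ is Lipschitz and $\xi$ is Gaussian, finiteness at any point is equivalent to $\int e^{G(0,y)}d\nu(y)<\infty$. The same domination allows differentiation under the integral. Completing the square in the Gaussian density gives

$$\Gamma_G(p+4w,T+w)=\Gamma_G(p,T)+4\langle w,T\rangle+2\|w\|^2\qquad\forall p,T,w.\tag{14}$$

Differentiating at $w=0$ and using $\nabla_T\Gamma_G=-\bar\xi$, we get $\nabla_p\Gamma_G(p,T)=T+\delta$. This proves a).

By F.1, $\Gamma_G(\cdot,T)$ is concave. Apply (14) at $p'-4w$, and then bound $\Gamma_G(p'-4w,T)$ by the linearization at $p$. For all $p'$ and $w$, this gives
$$\Gamma_G(p',T+w)\le\Gamma_G(p,T)+\langle p'-p,T+\delta\rangle-\langle\bar\xi,w\rangle+2\|w\|^2.$$
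Taking $p'=p$ and replacing $w$ by $-w$ proves b). Taking $w=\delta$ proves c). ∎

## 5 Convergence Analysis

### 5.1 Convergence analysis for the subroutines

We analyze Level through the potential
$$\Psi:=W\phi(x)+H_G(Wx).$$
Initially $\Psi=K\phi(0)\le RK$. An *update* is a change of $(x,W,G)$ made in step 2 or step 5.

**Lemma 12** *Throughout Level, $\Gamma_G$ is finite and $x\in Z$. Every update decreases $\Psi-W$ by at least $1/11000$.*

*Proof.* We argue by induction, marking new values by $+$. Both kinds of update have the form
$$W^+=W+\theta,\qquad W^+x^+=T+\delta,\qquad T:=Wx+\theta z,$$
where $4\delta$ is the mean of $\xi$ under $\pi_{G^+}(g,T)$. In step 2 we take $\theta=0$ and $G^+=G$, and omit all terms multiplied by $\theta$.

Since $(\frac W2+1)\bar x=\frac W2x+z$, inequality (2) and $W\ge K$ give
$$\Big(\frac W2+1\Big)\phi(\bar x)=\frac W2l(x)+l(z)\le\frac W2\phi(x)+l(z)-\frac14\|g-\bar g\|^2.$$
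The point $x^+$ is the weighted average of $x+2\delta/W$, $x$ and $\bar x$, with weights $\frac W2$, $(1-\theta)\frac W2$ and $\theta(\frac W2+1)$. Convexity and (2) therefore yield

$$W^+\phi(x^+)\le W\phi(x)+\langle g,\delta\rangle+\|\delta\|^2+\theta\Big[l(z)-\frac14\|g-\bar g\|^2\Big].\tag{15}$$

By (6),
$$\Gamma_{G^+}(g,T)=\Gamma_G(g,Wx)+\log\mathbb E_\pi\exp\Big(\theta\big[\min_ih_i(g+\xi,y)-\langle\xi,z\rangle\big]\Big).$$
Also, $\Gamma_G(g,Wx)\le H_G(Wx)+\langle g,Wx\rangle$. Provided the expectation above is finite, these two relations, (15) and Lemma 11(c) give

$$\Psi^+\le\Psi-\|\delta\|^2+\log\mathbb E_\pi\exp\big(\theta\min_i\Xi_i\big),\tag{16}$$

where
$$\Xi_i:=h_i(g+\xi,y)-\langle g+\xi,z\rangle+l(z)-\tfrac14\|g-\bar g\|^2.$$

In step 2, the last term of (16) vanishes and $\|\delta\|>1/4$. So $\Psi-W$ decreases by at least $1/16$.

Now consider step 5. We have $\langle g-\bar g,u_i-z\rangle-\frac14\|g-\bar g\|^2\le t_i^2$ and $\psi(u_i)\le\psi(z)+t_i$. Hence
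$$\Xi_i\le\beta_i+\psi(z)+2t_i^2+t_i+\langle\xi,u_i-z\rangle+\langle v_i,y-y_i\rangle.$$
The test in step 4 failed for both $i$. Therefore $\min_i\Xi_i\le-1+\chi+\mu$, where
$$\chi:=\max_i\big[\langle\xi,u_i-z\rangle-t_i-4t_i^2\big],\qquad\mu:=\min_i\langle v_i,y-y_i\rangle.$$

Since $\|\bar\xi\|\le1$, Lemma 11(b) gives $\mathbb E_\pi e^{2\chi}\le2$. As $\theta\le1$, Jensen's inequality then gives $\mathbb E_\pi e^{2\theta\chi}\le2^\theta$. The $y$-marginal of $\pi$ is log-concave by F.1, so Lemma 10 applies to $\mu$. By the Cauchy–Schwarz inequality,
$$\log\mathbb E_\pi\exp\big(\theta\min_i\Xi_i\big)\le-\theta+\frac\theta2\log2-\frac{\theta\kappa}{11}\le-\frac{\theta\kappa}{11}.$$
This estimate uses only $\pi$, so it also proves that $\Gamma_{G^+}$ is finite. By (16), $\Psi-W$ decreases by at least $\theta+\theta\kappa/11$. Either $\theta=1$ or $\theta\kappa=1/1000$, so the decrease is at least $1/11000$.

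Finally, $\nabla_pG^+$ is almost everywhere a nonnegative combination of points $u_i\in Z$ with total weight $W^+-K$. Lemma 11(a) gives $W^+x^+\in(W^+-K)Z$. Since $0\in Z$, it follows that $x^+\in Z$. ∎

**Lemma 13** *Throughout Level, $\Psi\ge W(V(x)-8)-2R^2K$.*

*Proof.* Fix $y^\circ$ with $\psi(y^\circ)\le R$, choose $s\in\partial\psi(x)$, and set $p^\circ=-B^*y^\circ-s$. Let $\zeta$ be as in Lemma 9, independent of $\xi\sim N(0,4\,\mathrm{Id})$. Jensen's inequality in $\xi$ and Lemma 9 give

$$H_G(Wx)\ge\mathbb E\,G(p^\circ+\xi,y^\circ+\zeta)+W\big[\langle y^\circ,Bx\rangle+\psi(x)\big]-R^2K.\tag{17}$$

Consider one term $\theta\min\{h_1,h_2\}$ of $G$, with its own $z,u_i,s_i,t_i$. Put $N_i=\langle\xi+B^*\zeta,u_i-z\rangle/t_i$, or $N_i=0$ if $t_i=0$. By (5), $\langle s,u_i\rangle\le\psi(u_i)$ and $\langle y^\circ,s_i\rangle\le\psi(y^\circ)$. Hence
$$\begin{aligned}h_i(p^\circ+\xi,y^\circ+\zeta)\ \ge\ &\langle y^\circ,\mathcal B(0)\rangle-\psi(y^\circ)+\big[\langle\xi,z\rangle+\langle\zeta,\mathcal B(z)\rangle\big]\\&+t_i^2+t_iN_i-\langle\zeta,s_i\rangle.\end{aligned}$$
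The bracket has mean zero and does not depend on $i$. Moreover $t_i^2+t_iN_i\ge-N_i^2/4$, $\mathbb EN_i^2\le8$ and $\mathbb E|\langle\zeta,s_i\rangle|\le2$. Summing these losses over $i=1,2$, we obtain
$$\mathbb E\min_ih_i(p^\circ+\xi,y^\circ+\zeta)\ge\langle y^\circ,\mathcal B(0)\rangle-\psi(y^\circ)-8.$$

The weights $\theta$ sum to $W-K$, and $\langle y^\circ,\mathcal B(0)\rangle\le R^2$. So (17) yields
$$H_G(Wx)\ge W\big[\psi(x)+\langle y^\circ,\mathcal B(x)\rangle-\psi(y^\circ)-8\big]-2R^2K.$$
The maximum of $\langle y^\circ,\mathcal B(x)\rangle-\psi(y^\circ)$ over $\psi(y^\circ)\le R$ equals $R(|\mathcal B(x)|_K-1)_+$, and the claim follows. ∎

**Proof of Proposition 3:** While $V(x)>9$, Lemma 13 gives $\Psi-W\ge-2R^2K$. By Lemma 12, there are thus at most $33000R^2K+1$ updates. Every other iteration lengthens $\mathcal C$. Hence Level stops after $\mathcal O(K)$ iterations, and a returned point has the stated properties.

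By the definition of $u_i$, the vector $12(z-u_i)-\bar g-B^*y_i$ lies in $\mathcal N_Z(u_i)$. So, for $u\in Z$,
$$c(u)\le\beta_i+\langle\bar g+B^*y_i,u-u_i\rangle=l(u)+\langle y_i,\mathcal B(u)\rangle-\psi(y_i).$$
This proves (7).

Suppose that (8) fails at a point $u^\circ$, and let $N$ be the length of $\mathcal C$. For an entry created in step 4, put $\tilde c:=c+\langle s,\cdot\rangle\le c+\psi$. Then $\|\nabla\tilde c\|\le12t_i+1$, and the test in step 4 gives $\tilde c(z)>6t_i^2-2t_i-1$. Therefore
$$\tilde c(z)-9\|\nabla\tilde c\|>6t_i^2-110t_i-10>-515>\tilde c(u^\circ).$$
It follows that $\nabla\tilde c\ne0$ and $\langle w,u^\circ-z\rangle<-9$. With $\zeta$ as in Lemma 9,
$$\mathbb E(1+\langle w,u^\circ+\zeta-z\rangle)_+\le\mathbb E(\langle w,\zeta\rangle-8)_+\le\frac{\mathbb E\langle w,\zeta\rangle^2}{32}\le\frac18.$$
Lemma 9 now gives $\log\int e^{-Q}d\nu\ge-N/8-R^2K$.

On the other hand, each term added to $Q$ is nonnegative, and is at least $1$ on a halfspace through the current centroid $z$. By F.2, it multiplies $\int e^{-Q}d\nu$ by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$. So $\log\int e^{-Q}d\nu\le-N/4$. The two bounds give $N\le8R^2K$, which is impossible for a returned list. ∎

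**Proof of Proposition 4:** While $\bar\ell-\underline\ell>2000$, each new interval $[\underline\ell,\bar\ell]$ lies inside the previous one. Hence $\ell\in[-R,0]$, and Level receives normalized data. The new length is at most half the old length plus $515$, so there are at most seven calls.

We show that the following relations, which hold initially, are preserved:

$$x\in Z,\qquad|Bx|_K\le1,\qquad\phi(x)+\psi(x)\le\bar\ell;\tag{18}$$

$$|r|_K\le1,\qquad\phi(u)+\langle y,Bu\rangle-\langle r,u\rangle\ge\underline\ell+\psi(y)\quad\forall u\in Z.\tag{19}$$

In step 2, let $a=\max\{1,|Bu|_K\}$. Convexity, $\phi(0)=0$ and $\ell\ge-R$ give
$$\phi(x)+\psi(x)\le\frac{\ell+9-R(a-1)}a\le\ell+9.$$
So (18) holds.

In step 3, the appended pair satisfies (7) for $\phi-\ell$, because $\phi\ge-R$ on $Z$. Its function satisfies $-R-\ell+\psi(u)\ge0$ whenever $\psi(u)>R$. Together with (8), this shows that $\max_{\mathcal C}c+\psi$ is coercive and at least $-515$ on $\Re^n$.

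The optimality condition at a minimizer provides a convex combination $c$ of the active functions such that $c+\psi$ has the same minimum. Hence the required pair $(c,y)$ exists. The inequality $c+\psi\ge-515$ forces $|\nabla c|_K\le1$ and $c(0)\ge-515$. Averaging (7) and using the convexity of $\psi$ then gives (19).

By (18) and $|r|_K\le1$, we have $\phi(x)+\langle y,Bx\rangle-\langle r,x\rangle\le\bar\ell+\psi(y)$. Comparison with (19) shows that $x$ is optimal to within $\bar\ell-\underline\ell\le2000$. ∎

### 5.2 Convergence analysis for the C-AL method

**Proof of Theorem 5:** Condition (9) and the definition of $I$ give

$$1\le I<J,\qquad\frac K{16\mathcal S_3}<4^I\le\frac K{4\mathcal S_3},\qquad L_fD_X^2\le K^2\Delta_0.\tag{20}$$

The last inequality implies that $L_f\le M$ and that $L_f\alpha_j^2/\Delta_j\le K_j$ for all $j$. Thus every function $\phi$ passed to a subroutine has a $K_j$-Lipschitz gradient. In Proposition 2 we also have
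$$\eta\le2\Delta_0+\Delta_{-I}/4\le\Delta_{-I}/2.$$

We show by induction that, as long as no failure occurs,

$$x^j\in X,\qquad F_j(x^j)-\min_XF_j\le R\Delta_j.\tag{21}$$

For $j=-J$ this follows from Proposition 2. Note that $R\Delta_{j+1}=2048\Delta_j$.

*Step 2.* By (21), $\phi(0)\le R$. By Proposition 2, $\phi\ge-519$ on $Z_j$. For $j=-J$ we have $K_j=1$, and feasibility of (1) gives $\|\mathcal A(\hat x)\|\le\|A\|D_X$. So $|\mathcal B(0)|_{K_j}\le2$ by (4).

If Level returns a point $u$, then $V(u)\le9$. Hence $\phi(u)-\min_{Z_j}\phi\le528$, which proves (21) for $j+1$. Also $R(|\mathcal B(u)|_{K_j}-1)\le528$, so

$$|\mathcal A(x^{j+1})|_{K_j}\le2\alpha_j\|A\|.\tag{22}$$

By (4), the next call in step 2 has $|\mathcal B(0)|_{K_{j+1}}\le4\sqrt2\le R$. Thus all calls in step 2 receive normalized data.

*Step 3.* By (21), Proposition 4 applies. For $j\ge0$, the function $F_{j+1}(x^j+\alpha_j\,\cdot)/\Delta_j$ differs by a constant from the function minimized in Proposition 4. So $x^{j+1}$ minimizes $F_{j+1}$ over $X$ to within $2000\Delta_j$.

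For $j<0$, the term $\langle r,\cdot\rangle$ is discarded. It varies by at most $1$ on $Z_j$, because $\|r\|\le1/\sqrt{K_j}$ and $Z_j$ has diameter at most $\sqrt{K_j}$. The error is then at most $2001\Delta_j$. In both cases (21) holds for $j+1$.

The total number of inner iterations is $\mathcal O(K+\sum_jK_j)=\mathcal O(K)$.

*Step 4.* The projected gradient step decreases $F_J$ by at least $\frac M2\|\tilde x-x^J\|^2$. By (21) and $\Delta_J=\Delta_0/K^5$,
$$\|\tilde x-x^J\|\le\sqrt{2R}\,D_XK^{-7/2}.$$
The vector
$$w:=\nabla F_J(\tilde x)-\nabla F_J(x^J)+M(x^J-\tilde x)$$
belongs to $\nabla F_J(\tilde x)+\mathcal N_X(\tilde x)$ and has norm at most $2M\|\tilde x-x^J\|$. Since $K\ge2^{11}\ge4\sqrt{2R}$, relation (4) gives

$$|A(\tilde x-x^J)|_K\le\omega:=\frac{\|A\|D_X}{\sqrt K},\qquad|w|_K\le\frac{\sqrt K\Delta_0}{D_X}.\tag{23}$$

*The residuals.* The vector $\tilde r:=r^J+w$ belongs to $\nabla f(\tilde x)+A^*\tilde\lambda+\mathcal N_X(\tilde x)$. By Proposition 4, (4) and (23),
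$$|\tilde r|_K\le\sum_{j=0}^{J-1}2^j\frac{\Delta_j}{\alpha_j}+|w|_K\le\Big(\sum_{j\ge0}2^{-j}+1\Big)\frac{\sqrt K\Delta_0}{D_X}=\sqrt K\,\epsilon_d.$$

Next, (22) and (4) give $|\mathcal A(x^{-I+1})|_K\le2\cdot2^{3I/2}\omega\le2\cdot4^I\omega$. In step 3 we have $|A(x^{j+1}-x^j)|_K\le2^{|j|}\alpha_j\|A\|\le4^{-j}\omega$, for either sign of $j$. Adding these bounds to (23) and using (20), we get
$$|\mathcal A(\tilde x)|_K\le\Big(2\cdot4^I+\frac{4^I}3+1\Big)\omega\le4^{I+1}\omega\le\frac{K\omega}{\mathcal S_3}=\sqrt K\,\epsilon_p.$$
Hence the output is an $(\epsilon_p,\epsilon_d,K)$-primal-dual solution.

*Absence of failure.* Let $K\ge12\mathcal S_1$. By (20),
$$K\Delta_{-I}\ge K4^I\Delta_0\ge\frac{K^2\epsilon_p\epsilon_d}{48\|A\|}\ge3\|A\|D_XD_\Lambda.$$
Therefore
$$\frac{D_\Lambda^2}{2\rho}=\frac{4\|A\|^2D_X^2D_\Lambda^2}{K^2\Delta_{-I}}\le\frac{\Delta_{-I}}2,$$
and Proposition 2 gives $f^*-\mathcal L(\hat x,\hat\lambda)\le\Delta_{-I}$.

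Let $x^*$ solve (1). In any call of step 2, the point $u^*=(x^*-x^j)/\alpha_j\in Z_j$ satisfies $\mathcal B(u^*)=0$, $\phi(u^*)\le-517$ and, by (5), $\psi(u^*)\le1$. If a list were returned, (7) would give $c(u^*)+\psi(u^*)\le-516$ for all its entries. This contradicts (8). ∎

**Proof of Theorems 6 and 7:** Multiplying both tolerances by $K^\gamma$ divides $\mathcal S_1$ and $\mathcal S_3$ by $K^\gamma$, and divides $\mathcal S_2$ by $K^{\gamma/2}$. Since $\mathcal S_3\ge1$, the last requirement in (9) is automatic. The others become
$$K\ge2^{11},\qquad K^{2+\gamma}\ge4\mathcal S_2^2,\qquad K^{1+\gamma}\ge16\mathcal S_3,$$
and they remain true when $K$ is doubled.

By Theorem 5, a run succeeds once $K^{1+\gamma}\ge12\mathcal S_1$. The costs of the runs form a geometric series. Their sum is
$$\mathcal O\big(k+(\mathcal S_1+\mathcal S_3)^{1/(1+\gamma)}+\mathcal S_2^{2/(2+\gamma)}\big).$$
For $\gamma=0$, this proves Theorem 6, since the final $K$ is at least $k$.

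In Theorem 7, each residual $v$, with its tolerance $\epsilon$, satisfies $\|v\|\le K^\gamma\epsilon$ and $\|v\|_\infty\le K^{\gamma-1/2}\epsilon$. Hence $\|v\|_q\le\|v\|^{2/q}\|v\|_\infty^{1-2/q}\le\epsilon$. ∎

### 5.3 Proof of the lower bounds

We use a chain hidden by a resisting oracle, a standard device (see [16, 18, 22]). What matters here is that the dimension is only $\mathcal O(N)$.

**Proof of Theorem 8:** Write $\Re^{4N}=E_1\oplus E_2$, where $E_1$ and $E_2$ are spanned by the first and last $2N$ coordinate vectors. Let $Px\in\Re^{2N}$ consist of the last $2N$ coordinates of $x$.

Given orthonormal $a_1,\dots,a_N\in E_1$ and $c_1,\dots,c_N\in E_2$, put
$$e_{2i-1}=\frac{a_i+c_i}{\sqrt2},\qquad e_{2i}=\frac{a_i-c_i}{\sqrt2},\qquad x_{[j]}=\langle x,e_j\rangle,\qquad h=\frac{D_X}{2\sqrt{2N}}.$$
Define
$$X:=\big\{x\in\operatorname{span}\{e_j\}:\ \|x\|\le D_X/2,\ \ x_{[1]}=h,\ \ x_{[2i]}=x_{[2i+1]}\ \ (1\le i<N)\big\}.$$
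This set contains $x^*:=h\sum_je_j$, and $Px^*=0$.

The set $X$ is the translate by $he_1$ of a ball centered at $0$ in the subspace spanned by $e_{2N}$ and the vectors $e_{2i}+e_{2i+1}$, $i<N$. Consequently, if a point is orthogonal to $a_j$ and $c_j$ for all $j\ge i$, its projection onto $X$ depends only on the pairs $(a_j,c_j)$ with $j\le i$.

At the $i$th query, choose $a_i$ and $c_i$ orthogonal to their predecessors and to the first $i$ queries. This imposes at most $2i-1<2N$ conditions in each space, and keeps all earlier answers valid. After the method stops, treat its output $\tilde x$ as each of the remaining queries up to the $N$th. Then $\tilde x_{[2N]}=0$. Since $\tilde x\in X$,
$$h=\sum_{i=1}^N(\tilde x_{[2i-1]}-\tilde x_{[2i]})=\sqrt2\sum_{i=1}^N\langle\tilde x,c_i\rangle\le\sqrt{2N}\,\|P\tilde x\|.$$
Thus

$$\|P\tilde x\|\ge\frac{D_X}{4N}.\tag{24}$$

We apply this construction to two choices of $(f,\mathcal A)$. Both have $f^*=d(0)=0$, so $0\in\Lambda^*$.

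First, take $f=0$ and $\mathcal A=\sigma P$, where $\sigma$ is the prescribed value of $\|A\|$. By (24),
$$\epsilon_p\ge\|\mathcal A(\tilde x)\|_q\ge(2N)^{-\gamma}\frac{\sigma D_X}{4N}\ge\frac{\sigma D_X}{6N^{1+\gamma}}.$$
This is the first bound in a). For b), choose $O$ mapping $\mathcal A(\tilde x)$ onto a coordinate axis. On the rotated instance the output is the same, so $\epsilon_p\ge\|O\mathcal A(\tilde x)\|_q=\|\mathcal A(\tilde x)\|\ge\sigma D_X/(4N)$.

Second, take $f(x)=\frac{L_f}2\|Px\|^2$. Append one coordinate, equal to zero on $X$, and let $\mathcal A$ be $\sigma$ times that coordinate. Any dual residual $\tilde r$ at $\tilde x$ satisfies
$$\frac{L_fD_X^2}{32N^2}\le f(\tilde x)-f(x^*)\le\langle\tilde r,\tilde x-x^*\rangle\le(4N)^\gamma D_X\|\tilde r\|_q,$$
by (24), convexity and Hölder's inequality. This gives the second bound in a). ∎

## 6 Concluding remarks

Theorem 6 is not limited to the maximum norm. For example, let $\Re^n$ be the space of symmetric matrices of order $p$ with the Frobenius inner product. The spectral norm divided by $2\sqrt p$ is admissible. Within the bound (10), the dual residual then has Frobenius norm at most $\epsilon_d$ and spectral norm at most $2\epsilon_d\sqrt{p/k}$.

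Three questions are not settled here.

- We have not analyzed approximate centroids, which could be obtained by sampling [12]. It is also open whether the same rates can be reached with inexpensive iterations.
- Gradient evaluations are counted together with projections and products. Fewer of them may suffice when $\mathcal S_2$ is small.
- The lower bounds match (12) when $\epsilon_pD_\Lambda\le\epsilon_dD_X$. We do not claim that the dependence on $D_\Lambda$ is optimal outside this range.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[2] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[3] M. X. Burns and J. Liang. Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878, 2026.

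[4] I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

[5] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

[6] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[7] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149:1–45, 2015.

[8] G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order augmented Lagrangian methods for convex programming. Manuscript, Georgia Institute of Technology, April 2009.

[9] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

[10] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.

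[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[13] Z. Lu and Z. Zhou. Iteration-complexity of first-order augmented Lagrangian methods for convex conic programming. *SIAM Journal on Optimization*, 33:1159–1190, 2023.

[14] P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111:47–53, 1991.

[15] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

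[18] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[19] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[20] A. Sujanani, S. Ghadimi, and H. Wolkowicz. Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170, 2026.

[21] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[23] Y. Xu. First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
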